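\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newcommand{\E}{\operatorname{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\lkl}{\ell_{\mathrm{KL}}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\hD}{\hat{\Delta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Direct Density Ratio Estimators That Exist\\ but Converge to the Wrong Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_1$-regularized Kullback--Leibler Importance Estimation Procedure (KLIEP) estimates the difference between two graphical models from two samples. Banzato, Drton, Saraf-Poor and Shi showed that the estimator exists only if its tuning parameter reaches a data-dependent threshold. We determine what it estimates once it exists. We consider Gaussian models that differ on a fixed set of nodes, with sample sizes between the number of nodes and the number of parameters. Our main result is that consistency has a sharp threshold of its own. This threshold is given by the $\chi^2$-divergence and lies strictly above the one for existence. Between the two, the estimator converges in Frobenius norm to an explicit wrong limit. The limit inflates the true change, and it turns every star of changed edges into a clique. If the $\chi^2$-divergence is infinite, then no tuning parameter of the customary order is consistent. A vanishing ridge penalty alters none of these conclusions.
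\end{abstract}

\section{Introduction}

Consider independent samples $X_1,\dots,X_{n_x}$ from $P$ and $Y_1,\dots,Y_{n_y}$ from $Q$, where $P$ and $Q$ are centered Gaussian distributions on $\mathbb{R}^m$. The difference $\Delta^*=\Theta^{(p)}-\Theta^{(q)}$ of their precision matrices is the differential network. We identify symmetric matrices with vectors of length $k=m(m+1)/2$ and define the sufficient statistic $t$ by $\Delta^\top t(x)=-x^\top\Delta x/2$. Write $n=n_y$ and $\bar t^x=n_x^{-1}\sum_i t(X_i)$. The KLIEP method of \citet{liu14} estimates $\Delta^*$ by a minimizer $\hD$ of
\begin{equation}\label{eq:F}
F(\Delta)=\lkl(\Delta)+\lambda\|\Delta\|_1+\lambda_2\|\Delta\|^2,\qquad
\lkl(\Delta)=-\Delta^\top\bar t^x+\log\Big[\frac1n\sum_{j=1}^n e^{\Delta^\top t(Y_j)}\Big].
\end{equation}
Here $\|\cdot\|$ is the Euclidean norm, which agrees with the Frobenius norm up to a factor $\sqrt2$. Neither of the two precision matrices has to be sparse.

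For $\lambda_2=0$, \citet{banzato} showed that a minimizer exists if $\lambda>\lambda^\#$ and does not exist if $\lambda<\lambda^\#$, where $\lambda^\#$ is the $\ell_\infty$-distance from $\bar t^x$ to the convex hull of the points $t(Y_j)$. In their experiments the choice $\lambda=2.5\sqrt{\log m/n_x}$ of \citet{liu17} often falls below $\lambda^\#$. Existence can be restored by raising $\lambda$ or, as they propose, by taking a small $\lambda_2>0$. This leads to the question of what the restored estimator estimates.

Available theory does not answer it. The guarantees of \citet{liu17} and \citet{kim} require a bounded or sub-Gaussian density ratio. For Gaussian models this forces $\Delta^*$ to be positive semidefinite, which excludes every change made to edges alone. \citet{nagumo} observe numerically that support recovery deteriorates for unbounded ratios, and they analyze a modified loss. \citet{bach} derives exact limits for ridge-penalized KLIEP in the Gaussian location model, with dimension proportional to sample size. An equation of the form \eqref{eq:lambert} below, with a linear right-hand side, already appears in that work.

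In this paper, we find the limit of $\hD$ for a fixed sparse $\Delta^*$ when $m\ll n\ll m^2$. Let $\sigma^2$ be the typical variance of a node, and parametrize the penalty as
\begin{equation}\label{eq:param}
\lambda^2=2\sigma^4\Big(\frac1{n_x}+\frac{K}{n}\Big)\log\frac kn .
\end{equation}
There are two critical values, $K_\infty<K_0=1+\chi^2(P\,\|\,Q)$. The estimator exists once $K>K_\infty$, but it is consistent only for $K\ge K_0$. In between, it converges to a deterministic matrix other than $\Delta^*$.

The reason can be described in terms of weights. KLIEP seeks the weights of largest entropy on the $Y$-sample that reproduce $\bar t^x$ up to an error $\lambda$ in each coordinate. We show that the constraints from the many unchanged edges act together as a single constraint, namely that the mean square of the weights be at most $K$. The true density ratio has mean square $K_0$. If this is too large, the changed edges must be matched by weights of a different shape.

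Related effects are known in regression. Coefficients are inflated in unpenalized logistic regression of proportional dimension \citep{sur}, and many irrelevant features can change the effective loss function \citep{shamir,zhou}. The lasso has a minimal penalty for attaining optimal rates \citep{bellec}, and the factor $\log(k/n)$ governs minimum $\ell_1$-norm interpolation \citep{wang}. The exact analyses of \citet{bach} and \citet{wang} use Gaussian comparison inequalities. These do not apply to $t(Y)$, whose $k$ coordinates are quadratic functions of only $m$ variables.

Section~\ref{sec:prelim} constructs the candidate limits, and Section~\ref{sec:main} proves convergence to them. Section~\ref{sec:net} describes the networks that they represent. Section~\ref{sec:dis} discusses tuning and the elastic net.

\section{Reweighting and the KLIEP loss}\label{sec:prelim}

Let $\Sigma$ be the covariance matrix of $Q$. All limits are taken as $m\to\infty$ under the following assumptions.
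\begin{enumerate}[itemsep=-.25ex,label=(A\arabic*)]
\item $n/n_x\to\rho\in(0,\infty)$, $m/n\to0$, and $n\le m^{2-\epsilon_0}$ for some $\epsilon_0>0$.
\item The eigenvalues of both covariance matrices lie in a fixed interval $[1/L,L]$. For at least one of the two matrices, the largest and the average diagonal entry have a common limit $\sigma^2$.
\item $\Delta^*$ consists of a fixed nonzero block on $S\times S$, $S=\{1,\dots,s\}$, padded with zeros. Moreover, $\Sigma_{SS}\to\Sigma_0$.
\end{enumerate}
The graphs may be dense. The variance condition holds for standardized variables, and for square lattices with constant, strictly diagonally dominant weights. By (A1), $\log(k/n)$ is of order $\log m$. Convergence of random quantities is in probability, and ``w.h.p.'' means with probability tending to one. Positive constants $c,C$ may change from line to line.

\subsection{Sample weights}

A \emph{weight vector} is a vector $\bw\in[0,\infty)^n$ whose entries have average one. Put $\ip{\bv}{\bw}=n^{-1}\sum_jv_jw_j$ and
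\[
g(\bw)=\frac1n\sum_jw_jt(Y_j)-\bar t^x,\qquad H_n(\bw)=\ip{\bw}{\log\bw},\qquad D(\bw\|\bv)=\ip{\bw}{\log(\bw/\bv)}\ge0 .
\]
Each $\Delta$ defines a weight vector $\bw^\Delta$ with entries proportional to $e^{\Delta^\top t(Y_j)}$. Since $\log w_j^\Delta=\Delta^\top(t(Y_j)-\bar t^x)-\lkl(\Delta)$, every weight vector satisfies
\begin{equation}\label{eq:id}
\lkl(\Delta)=-H_n(\bw)+D(\bw\|\bw^\Delta)+\Delta^\top g(\bw).
\end{equation}
This is the usual maximum entropy duality \citep{dudik}. Let $d_a(x)$ be the Euclidean distance from a vector $x$ to the cube $\{\|\cdot\|_\infty\le a\}$, so that $|\Delta^\top x|\le a\|\Delta\|_1+d_a(x)\|\Delta\|$. For a minimizer $\hD$ of $F$, write $\hat\bw=\bw^{\hD}$. As $\nabla\lkl(\hD)=g(\hat\bw)$, the optimality conditions and \eqref{eq:id} give
\begin{equation}\label{eq:kkt}
d_\lambda(g(\hat\bw))\le2\lambda_2\|\hD\|,\qquad F(\hD)=-H_n(\hat\bw)-\lambda_2\|\hD\|^2\le-H_n(\hat\bw).
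\end{equation}

\subsection{Population weights}

Let $Z\sim N(0,\Sigma_0)$, and write $\E w$ for $\E w(Z)$. Let $r(z)\propto e^{\Delta^{*\top}t(z)}$ with $\E r=1$ be the limiting density ratio on $\mathbb{R}^s$. Define $H(w)=\E[w\log w]$ and
\[
\mathcal W=\{w\ge0:\ \E w=1,\ \E[wt]=\E[rt]\},\qquad K_0=\E r^2,\qquad K_\infty=\inf_{w\in\mathcal W}\E w^2 .
\]
A Gaussian integral gives $K_0=\det(I+\Sigma_0\Delta^*)/\det(I+2\Sigma_0\Delta^*)^{1/2}$ if $\Sigma_0^{-1}+2\Delta^*$ is positive definite, and $K_0=\infty$ otherwise.

\begin{proposition}\label{prop:pop}
For each $\eta>0$ there is a unique pair of a number $a_\eta$ and a symmetric $s\times s$ matrix $\Delta_\eta$ such that the function $w_\eta$ defined by
\begin{equation}\label{eq:lambert}
\log w_\eta(z)+\eta\,w_\eta(z)=a_\eta+\Delta_\eta^\top t(z)=:f_\eta(z)
\end{equation}
belongs to $\mathcal W$. Furthermore:
\begin{enumerate}[itemsep=-.25ex,label=(\roman*)]
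\item $w_\eta$ grows at most quadratically and does not agree with a polynomial on any ball;
\item $K_\eta:=\E w_\eta^2$ decreases strictly and continuously from $K_0$ to $K_\infty>1$;
\item as $\eta\to0$, $H(w_\eta)\to H(r)$, and the coefficients of $f_\eta$ converge to those of $\log r$;
\item $0\le H(w_\eta)-H(r)\le\eta(K_0-K_\eta)/2$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:pop}]
Let $\psi$ be the inverse of $x\mapsto\log x+\eta x$. Then $\psi'=\psi/(1+\eta\psi)\in(0,1/\eta)$, and $\Psi=\psi+\eta\psi^2/2$ has derivative $\psi$. The map $f\mapsto\E[\Psi(f)-rf]$ is smooth on the space of functions $f=a+\Delta^\top t$, with positive definite Hessian. It tends to infinity along the ray through any $f\ne0$. Indeed, the first term grows quadratically if $f$ is positive somewhere, and the second grows linearly otherwise. Hence the map has exactly one stationary point, and stationarity means $\psi(f)\in\mathcal W$. By the implicit function theorem, $f_\eta$ and $K_\eta$ are continuous in $\eta$.

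The growth bound in (i) follows from $\psi'<1/\eta$. The function $w_\eta$ is analytic, and it is not constant because $\E[rt]\ne\E t$. If it were a polynomial, then so would be $\log w_\eta$, which is impossible. This proves (i).

For $w\in\mathcal W$ we have $\E[(w-w_\eta)(f_\eta+1)]=0$. By strict convexity, $w_\eta$ is therefore the unique minimizer of $H(w)+\eta\E w^2/2$ on $\mathcal W$. Likewise, $H(w)-H(r)=\E[w\log(w/r)]\ge0$ on $\mathcal W$. Comparing $w_\eta$ with $r$ gives (iv). By (i) and \eqref{eq:lambert}, different values of $\eta$ give different minimizers. Adding their optimality inequalities shows that $K_\eta$ is strictly decreasing. Since $K_\eta\le\E w^2+2H(w)/\eta$ on $\mathcal W$, its limit at infinity is $K_\infty$. The bound $\|\E[rt]-\E t\|^2\le C(\E w^2-1)$ on $\mathcal W$ gives $K_\infty>1$.

Finally, let $w=r1_{\{\|z\|\le R\}}+h_R1_{\{\|z\|\le1\}}$, where $h_R$ in the span of $1$ and $t$ restores the moment conditions. As $R\to\infty$, we have $h_R\to0$, so these bounded functions eventually lie in $\mathcal W$ and satisfy $H(w)\to H(r)$. Comparison with them yields $H(w_\eta)\to H(r)$ as $\eta\to0$. By Pinsker's inequality, $w_\eta\to r$ in $L^1$. Thus $f_\eta\to\log r$ in probability, which implies convergence of the coefficients. Fatou's lemma and (iv) give $K_\eta\to K_0$.
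\end{proof}

\section{Limits of regularized KLIEP estimators}\label{sec:main}

\subsection{The three regimes}

We pad $\Delta_\eta$ with zeros to an $m\times m$ matrix. The following statements apply to any choice of minimizer.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). Let $\lambda\to0$ and $\lambda_2\to0$ be nonnegative, and suppose that
\[
\frac{n\lambda^2}{2\sigma^4\log(k/n)}-\rho\ \longrightarrow\ K\in[-\rho,\infty].
\]
\begin{enumerate}[itemsep=-.25ex,label=(\roman*)]
\item If $K\ge K_0$, then $\hD$ exists w.h.p., $\|\hD-\Delta^*\|\to0$, and $\lambda\|\hD\|_1\to0$.
\item If $K_\infty<K<K_0$, let $\eta$ solve $K_\eta=K$. Then $\hD$ exists w.h.p., and
\[
\|\hD-\Delta_\eta\|\to0,\qquad\lambda\|\hD\|_1\to\eta(\rho+K).
\]
\item If $K\le K_\infty$, then for every fixed $R$, w.h.p.\ $F$ has no minimizer of norm at most $R$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:shape} below shows that $\Delta_\eta\ne\Delta^*$ for every $\eta>0$. Passing to subsequences then gives an exact criterion.

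\begin{corollary}\label{cor}
Assume (A1)--(A3) and $\lambda,\lambda_2\to0$. The estimator exists w.h.p.\ and is consistent if and only if
\[
\liminf\ \frac{n\lambda^2}{2\sigma^4\log(k/n)}\ \ge\ \rho+K_0 .
\]
If $\Sigma_0^{-1}+2\Delta^*$ is not positive definite, this fails for every $\lambda=O(\sqrt{\log m/n})$.
\end{corollary}

Before turning to the proof, we show that case (ii) occurs for the customary tuning.

\begin{ex}\label{ex}
Let $Q=N(0,I)$, and let $\Delta^*$ consist of two edges, $\Delta^*_{12}=\Delta^*_{13}=1/2$. Its nonzero eigenvalues are $\pm1/\sqrt2$, so $K_0=\infty$. Let $z_+,z_-$ be the coordinates along the corresponding eigenvectors. The function proportional to
\[
e^{-z_+^2/(2\sqrt2)}\,\big\{(1-\beta)z_-^2+\beta z_-^4/3\big\},\qquad\beta=(\sqrt2-1)/2,
\]
with mean one lies in $\mathcal W$. Its second moment is less than $1.10\times4.03$, so $K_\infty<4.5$. Take $n_x=n=\lceil m^{3/2}\rceil$ and $\lambda=C_0\sqrt{\log m/n_x}$, which gives $K=C_0^2-1$. Then case (ii) applies for every $C_0\ge2.35$, including $C_0=2.5$. By Theorem~\ref{thm:shape}, $\hD_{23}$ converges to a negative number although $\Delta^*_{23}=0$.
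\end{ex}

\subsection{The constraint imposed by unchanged edges}

Put $Z_j=Y_{jS}$ and $\Lambda(x)=\sigma^2\sqrt{2(\rho+x)\log(k/n)/n}$. For $f$ of polynomial growth, Chebyshev's inequality gives $n^{-1}\sum_jf(Z_j)\to\E f$ and $n_x^{-1}\sum_if(X_{iS})\to\E[rf]$. We call a function $w\ge0$ \emph{regular} if $\E w=1$ and $w(z)\le C(1+\|z\|^2)$. Its weight vector $\bw$ has entries proportional to $w(Z_j)$. Then $H_n(\bw)\to H(w)$, $\ip{\bw}{\bw}\to\E w^2$, and w.h.p.\ $\max_jw_j\le C\log m$.

The density ratio depends only on the coordinates in $S$. Given these, $P$ and $Q$ have the same conditional law. With $B=\Sigma_{\cdot S}\Sigma_{SS}^{-1}$ we can thus write
\[
Y_j=BZ_j+\xi_j,\qquad X_i=BX_{iS}+\xi_i' .
\]
The residuals are i.i.d.\ $N(0,\Omega)$ and independent of the $\sigma$-field $\mathcal F$ generated by all $S$-coordinates. The matrix $\Omega$ vanishes outside $S^c\times S^c$, where its eigenvalues lie in $[1/L,L]$. It arises from either covariance matrix by subtracting a positive semidefinite matrix of rank $s$. Hence $\max_u\Omega_{uu}\le\sigma^2+o(1)$ and $\tr\Omega/m\to\sigma^2$. Define
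\[
\zeta(\bw)=\frac1n\sum_jw_jt(\xi_j)-\frac1{n_x}\sum_it(\xi_i'),\qquad\mu(w)=\E[(w-r)(Z)\,t(BZ)].
\]
Note that $\|B\|_\op\le L^2$ and that $\mu(w)=0$ for $w\in\mathcal W$.

The first lemma says that weights with mean square below $K$ nearly satisfy the constraints from the unchanged edges.

\begin{lemma}\label{lem:upper}
Let $w$ be regular, $\Lambda=\Lambda(\E w^2)$, and $\epsilon\in(0,1/2)$. Then $\|g(\bw)-\mu(w)-\zeta(\bw)\|\to0$ and $d_{(1+\epsilon)\Lambda}(\zeta(\bw))\to0$. In particular, uniformly in $\Delta$,
\begin{equation}\label{eq:upper}
\Delta^\top g(\bw)\ge\Delta^\top\mu(w)-(1+\epsilon)\Lambda\|\Delta\|_1-o_P(1)\|\Delta\|.
\end{equation}
Moreover, w.h.p.\ at most $nm^{3\epsilon}$ coordinates $e$ satisfy $|\zeta_e(\bw)|\ge(1-\epsilon)\Lambda$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Expand the quadratic function $t$ in $g(\bw)$. The terms free of residuals form a bounded linear image of an $s\times s$ matrix of sample averages, and they equal $\mu(w)+o_P(1)$. Given $\mathcal F$, the mixed terms are independent and centered, and their sum has expected squared norm $O_P(m/n)$. The remaining terms form $\zeta(\bw)$.

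Given $\mathcal F$, each $\zeta_e$ is a linear combination of i.i.d.\ uniformly subexponential variables. The coefficients sum to zero. W.h.p.\ they are $O(\log m/n)$ and their squares sum to $(\rho+\E w^2+o(1))/n$. For $u\ne u'$ we have $\Var(\xi_{1u}\xi_{1u'})=\Omega_{uu}\Omega_{u'u'}+\Omega_{uu'}^2$, and $\|\Omega\|_F^2\le L^2m$. So for fixed $\epsilon'>0$, all but $O(m)$ coordinates of $t(\xi_1)$ have variance at most $(1+\epsilon')\sigma^4$. For those coordinates and fixed $x>0$, Bernstein's inequality gives
\[
\Pr(|\zeta_e|\ge x\Lambda\mid\mathcal F)\le2(k/n)^{-x^2/(1+2\epsilon')}.
\]
Take $\epsilon'=\epsilon^2/4$. With $x=1-\epsilon$, the expected number of exceedances among all coordinates is at most $2n(k/n)^{2\epsilon}+O(m)$. Since $k/n\le m$, this proves the last claim.

With $x=1+\epsilon$, the non-exceptional coordinates have $O_P(nm^{-c})$ exceedances. Bernstein's inequality also gives $\|\zeta\|_\infty^2\le C\log m/n$ w.h.p., so these contribute $o_P(1)$ to $d_{(1+\epsilon)\Lambda}(\zeta)^2$. The exceptional coordinates contribute $O_P(m/n)$.
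\end{proof}

The converse has to hold for weights that depend on all of the data. Write $K_+=\max(K,0)$.

\begin{lemma}\label{lem:lower}
Let $K<\infty$, let $w$ be regular, and let $\epsilon>0$. W.h.p., every weight vector $\bv$ with $d_\lambda(g(\bv))\le1$ satisfies $\ip{\bv}{\bw}\le(K_+\E w^2)^{1/2}+\epsilon$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Increasing $\lambda$ if necessary, assume $K\ge0$. Let $M=\log^3m$ and $\bar v_j=\min(v_j,M)$. We show that w.h.p.\ all such $\bv$ satisfy
\begin{equation}\label{eq:two}
\ip{\bv}{\bv}\le C\log m\qquad\text{and}\qquad\ip{\bar\bv}{\bar\bv}\le K+2\epsilon .
\end{equation}
This suffices, since $\ip{\bv}{\bw}\le\ip{\bar\bv}{\bw}+\ip{\bv}{\bv}\max_jw_j/M$ and $\epsilon$ is arbitrary.

\emph{First bound.} Let $G$ be the Gram matrix of the vectors $\tilde t_j=t(Y_j)-\E t(Y_j)$, and let $G^\circ$ be its off-diagonal part. By concentration of $\|Y_j\|$, w.h.p.\ $\min_jG_{jj}\ge cm^2$, and $\E\max_jG_{jj}\le Cm^2$. We have $\operatorname{Cov}(\tilde t_j)\preceq L^2I$, so $\E G_{ij}^2\le Cm^2$ for $i\ne j$. Gaussian hypercontractivity then gives $\E\max_{i\ne j}G_{ij}^2\le Cm^2\log^4m$.

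We bound $G^\circ$ by decoupling, as in \citet{vershynin}. It is four times the average of the blocks $G_{T,T^c}$ over all $T\subseteq\{1,\dots,n\}$. Given $(\tilde t_j)_{j\notin T}$, the rows of such a block are independent, with second moment matrices of norm at most $L^2\|G_{T^c,T^c}\|_\op$. Independent positive semidefinite matrices $A_i$ of size at most $n$ satisfy
\[
\E\Big\|\sum_iA_i\Big\|_\op\le2\Big\|\sum_i\E A_i\Big\|_\op+C\log n\,\E\max_i\|A_i\|_\op
\]
\citep{tropp}. Hence $x^2=\E\|G^\circ\|_\op^2$ obeys $x^2\le Cn(m^2\log^5m+x)$, and $x=o(m^2)$ by (A1). Thus w.h.p.\ $G\succeq cm^2I$, and
\[
\frac{cm^2}{n}\ip{\bv}{\bv}\le\Big\|\frac1n\sum_jv_j\tilde t_j\Big\|^2\le\big(\|g(\bv)\|+\|\bar t^x-\E t(Y_1)\|\big)^2 .
\]
Here $\|g(\bv)\|\le\sqrt k\lambda+1$ and $\|\bar t^x-\E t(Y_1)\|=O_P(m/\sqrt n)$. The first bound follows.

\emph{Second bound.} Let $U$ consist of $S$ and the $\lfloor m/\log m\rfloor$ nodes with largest $\Omega_{uu}$. Condition on the $U$-coordinates of all observations. The other coordinates are then Gaussian with a common covariance matrix $\Omega'\preceq LI$, and $\tr\Omega'/m\to\sigma^2$ because $|U|=o(m)$. For fixed $\bv$, the $U\times U^c$ block of $g(\bv)$ is Gaussian with covariance $\Gamma(\bv)\otimes\Omega'$, where
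\[
\Gamma(\bv)=\frac1{n^2}\sum_jv_j^2Y_{jU}Y_{jU}^\top+\frac1{n_x^2}\sum_iX_{iU}X_{iU}^\top\ \succeq\ \Gamma(\bar\bv).
\]
Adding an independent shift to a centered Gaussian vector cannot increase the probability of a symmetric convex set \citep{anderson}. Therefore $\Pr(d_\lambda(g(\bv))\le2)\le\Pr(d_\lambda(\gamma)\le2)$ for $\gamma\sim N(0,\Gamma(\bar\bv)\otimes\Omega')$.

W.h.p., all $\|Y_{jU}\|^2$ and $\|X_{iU}\|^2$ are at least $|U|(\sigma^2-o(1))$, and both sample covariance matrices on $U$ have bounded norm. Work on this event, which does not involve $\bv$, and suppose that $\ip{\bar\bv}{\bar\bv}\ge K+\epsilon$. The covariance matrix of $\gamma$ has norm at most $CM^2/n$. Its average diagonal entry is at least $\sigma^4(\rho+K+\epsilon-o(1))/n$. So a fraction $c/M^2$ of the coordinates, which amounts to $km^{-o(1)}$ of them, have variance at least $\sigma^4(\rho+K+\epsilon/2)/n$. Each of these exceeds $\lambda+n^{-1/2}$ with probability at least $(k/n)^{-1+c}$. It follows that $\E d_\lambda(\gamma)^2\ge m^{c'}$ for some $c'>0$. Since $d_\lambda$ is $1$-Lipschitz, $\Var d_\lambda(\gamma)\le CM^2/n$, and Gaussian concentration yields
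\[
\Pr(d_\lambda(\gamma)\le2)\le\exp(-c\,nm^{c'}/M^2).
\]
Take a union bound over an $m^{-3}$-net of the weight vectors in the maximum norm, which has $\exp(O(n\log m))$ points. W.h.p.\ $\max_j\|t(Y_j)\|\le Cm$, so passing to the net changes $g(\bv)$ and $\ip{\bar\bv}{\bar\bv}$ by $o(1)$. This proves \eqref{eq:two}.
\end{proof}

\subsection{From weights to parameters}

The preceding lemmas will determine $\hat\bw$. Since $k\gg n$, this does not yet determine $\hD$. For a set $I$ of observations, define the seminorm
\[
V_I(\Delta)=\min_{a\in\mathbb{R}}\frac1{|I|}\sum_{j\in I}|\Delta^\top t(Y_j)-a|,
\]
and let $I_0=\{j:\|Z_j\|\le1\}$. A nonzero polynomial $f$ of degree at most two in a Gaussian vector satisfies $\Pr(|f|\le x(\E f^2)^{1/2})\le C\sqrt x$ \citep{carbery}. Hence, for events $\mathcal A$ with probability bounded away from zero,
\begin{equation}\label{eq:cw}
\E[|f|1_{\mathcal A}]\ge c(\E f^2)^{1/2}.
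\end{equation}
The next lemma is a standard small-ball argument \citep{mendelson}.

\begin{lemma}\label{lem:re}
Uniformly in $\Delta$, we have $\|\Delta\|\le CV_{I_0}(\Delta)+O_P(\sqrt{\log m/n})\|\Delta\|_1$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:re}]
For $i\le n/2$, let $x_i=t(Y_{2i})-t(Y_{2i-1})$ if both indices lie in $I_0$, and $x_i=0$ otherwise. Then $V_{I_0}(\Delta)\ge n^{-1}\sum_i|\Delta^\top x_i|$. Since $\Var(\Delta^\top t(Y_1))=\tr((\Delta\Sigma)^2)/2$, inequality \eqref{eq:cw} gives $\E|\Delta^\top x_i|\ge c\|\Delta\|$. By symmetrization and contraction, the largest deviation of $n^{-1}\sum_i|\Delta^\top x_i|$ from its mean over $\|\Delta\|_1\le1$ has expectation at most $4\E\|n^{-1}\sum_i\pm x_i\|_\infty$, with independent random signs. By Bernstein's inequality this is $O(\sqrt{\log m/n})$.
\end{proof}

In case (ii), $\|\hD\|_1$ is of order $1/\lambda$, and Lemma~\ref{lem:re} only shows that $\hD$ is bounded. To do better, we use that rotating a group of equally weighted residuals leaves $\zeta$ unchanged. This provides randomness that is independent of which constraints are nearly active. Let $\Delta_\out$ denote the part of $\Delta$ outside $S\times S$.

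\begin{lemma}\label{lem:rot}
Let $K=K_\eta$, and let $\bw$ be the weight vector of $w_\eta$. Suppose that a random vector $\hD$ satisfies $\|\hD\|+\lambda\|\hD\|_1=O_P(1)$ and
\[
\hD^\top\zeta(\bw)+\lambda\|\hD\|_1\to0,\qquad\frac1n\sum_{j\in I_0}|\log w_j^{\hD}-\log w_j|\to0 .
\]
Then $\|\hD_\out\|\to0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:rot}]
Fix $R\ge1$, then a small $\epsilon$, then a small $\delta$. The constants $c,C$ do not depend on these three numbers. It suffices to bound $\|\hD_\out\|$ on the event where $\|\hD\|\le R$ and $\lambda\|\hD\|_1\le R$.

\emph{A group with nearly equal weights.} The quadratic form $f=\Delta_\eta^\top t$ is nonzero. Fix $z_0$ with $\|z_0\|<1$ and $f(z_0)\ne0$, and consider the shell $\{\|z\|\le1:|f(z)-f(z_0)|\le\delta\}$. Every ray from the origin meets it in length $O(\delta)$. Every ray in a fixed open cone around $z_0$ meets it near $z_0$, in length at least $c\delta$. Let $I$ index the $Z_j$ in the shell, and let $n_0=|I|$. Then w.h.p.
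\begin{equation}\label{eq:shell}
c\delta n\le n_0\le C\delta n,\qquad\lambda_{\min}\Big(\frac1{n_0}\sum_{j\in I}Z_jZ_j^\top\Big)\ge c .
\end{equation}
On $I$, both $w_j$ and $\log w_j$ vary by at most $C\delta$. By assumption, therefore, $V_I(\hD)\le C\delta+o_P(1)$.

Let $\bw'$ be obtained from $\bw$ by averaging the entries in $I$. Bernstein's inequality, applied given $\mathcal F$, shows that w.h.p.\ $\|\zeta(\bw')-\zeta(\bw)\|_\infty\le\alpha\lambda$, where $\alpha=C\delta^{3/2}$. Put
\[
J=\{e:|\zeta_e(\bw')|\ge(1-2\alpha)\lambda\}.
\]
Since $\lambda/\Lambda(K)\to1$, Lemma~\ref{lem:upper} gives $|J|\le nm^{12\alpha}$ w.h.p. Outside $J$ we have $|\zeta_e(\bw)|\le(1-\alpha)\lambda$. By the same lemma, for every $\epsilon'>0$,
\[
\hD^\top\zeta(\bw)+\lambda\|\hD\|_1\ge\alpha\lambda\|\hD_{J^c}\|_1-\epsilon'R-o_P(1).
\]
Hence $\lambda\|\hD_{J^c}\|_1\to0$.

\emph{A small set of approximations.} We use Maurey's sampling argument \citep{pisier}. Let $N=\lceil R^2/(\epsilon\lambda)^2\rceil$. Draw $N$ independent vectors, each equal to $(R/\lambda)\operatorname{sign}(\hD_e)$ times the $e$-th unit vector with probability $\lambda|\hD_e|/R$, and zero otherwise. Their average $A$ has mean $\hD$. With expectation over the draws,
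\[
\E\|A-\hD\|^2\le\epsilon^2,\qquad\E V_I(A-\hD)^2\le\epsilon^2\max_e\frac1{n_0}\sum_{j\in I}t_e(Y_j)^2 .
\]
The maximum is at most $\max_un_0^{-1}\sum_{j\in I}Y_{ju}^4$. This is at most $C$ w.h.p., by Chebyshev's inequality and $m/n_0\to0$. The expected number of draws in $J^c$ is $o_P(N)$.

Let $\mathcal N$ be the set of all averages of $N$ vectors, each zero or $\pm R/\lambda$ times a coordinate vector, that have norm at most $2R$ and use coordinates in $J^c$ at most $\alpha N$ times. By Markov's inequality, w.h.p.\ some $A\in\mathcal N$ satisfies
\begin{equation}\label{eq:maurey}
\|A-\hD\|+V_I(A-\hD)\le C\epsilon .
\end{equation}
The set $\mathcal N$ depends only on $J$, and w.h.p.
\begin{equation}\label{eq:entropy}
\log|\mathcal N|\le\log\binom{2|J|+N}{N}+\alpha N\log(2k+1)\le C\alpha N\log m\le CR^2\epsilon^{-2}\delta^{3/2}n .
\end{equation}

\emph{Rotation.} We claim that w.h.p.
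\begin{equation}\label{eq:claim}
\|A_\out\|\le C(V_I(A)+\epsilon)\qquad\text{for all }A\in\mathcal N .
\end{equation}
Let $\Xi$ be the matrix with rows $\xi_j$, $j\in I$. Replace it by $O\Xi$, where $O$ is an independent Haar element of $SO(n_0)$. This preserves the law of the data. It also preserves $\Xi^\top\Xi$, and hence $\zeta(\bw')$, $J$ and $\mathcal N$. So we may prove \eqref{eq:claim} for the rotated data, conditionally on the original data. Since $m/n_0\to0$, we may assume that $\hat\Omega=\Xi^\top\Xi/n_0$ lies between $\Omega/2$ and $2\Omega$.

Fix $A\in\mathcal N$ and $a\in\mathbb{R}$. Let $\Phi(O)=n_0^{-1}\sum_{j\in I}|A^\top t(Y_j)-a|$, computed from the rotated data matrix $\mathbf Y_O$ with rows in $I$. Then
\[
|\Phi(O)-\Phi(O')|\le\frac1{2n_0}\|(O-O')\Xi\|_F\,\|(\mathbf Y_O+\mathbf Y_{O'})A\|_F\le CR\|O-O'\|_F .
\]
A $1$-Lipschitz function on $SO(n_0)$ falls below its mean by $x$ with probability at most $e^{-cn_0x^2}$ \citep[Theorem~5.17]{meckes}. Consequently,
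\begin{equation}\label{eq:conc}
\Pr(\Phi\le\E\Phi-\epsilon)\le\exp(-c\,\delta n\epsilon^2/R^2).
\end{equation}

To bound $\E\Phi$, represent a row of $O\Xi$ as $y/\|\gamma\|$, where $\gamma$ has $n_0$ independent $N(0,1/n_0)$ entries and $y=\Xi^\top\gamma\sim N(0,\hat\Omega)$. By the Cauchy--Schwarz inequality, omitting the division by $\|\gamma\|$ changes $A^\top t(Y_j)$ by $O(R\sqrt{m/n_0})=o(1)$ in $L^1$. Moreover,
\[
\Var\big(A^\top t(BZ_j+y)\big)=\|\hat\Omega^{1/2}ABZ_j\|^2+\tfrac12\tr((A\hat\Omega)^2)\ge c\big(\|A_{S^cS}Z_j\|^2+\|A_{S^cS^c}\|_F^2\big),
\]
because $(ABZ_j)_{S^c}$ differs from $A_{S^cS}Z_j$ by at most $C\|A_{S^cS^c}\|_F$. By \eqref{eq:shell} and $\|Z_j\|\le1$, the average of $\|A_{S^cS}Z_j\|$ over $I$ is at least $c\|A_{S^cS}\|_F$. So \eqref{eq:cw} gives $\E\Phi\ge c\|A_\out\|-o(1)$, uniformly in $A$ and $a$.

For every rotation, the minimum defining $V_I(A)$ is attained at some $|a|\le CRn$. Apply \eqref{eq:conc} to all $A\in\mathcal N$ and to an $\epsilon$-grid of such $a$. For small $\delta$, the exponent in \eqref{eq:conc} dominates \eqref{eq:entropy}, which proves \eqref{eq:claim}. Together with \eqref{eq:maurey}, it gives $\|\hD_\out\|\le C(\epsilon+\delta)+o_P(1)$.
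\end{proof}

\subsection{Identification of the limit}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Existence and boundedness for $K>K_\infty$.} Choose $\eta$ with $K_\eta<K$, let $\bw$ be the weight vector of $w_\eta$, and abbreviate $D=D(\bw\|\bw^\Delta)$. With $\phi(x)=e^x-1-x$, we have $D=\ip{\bw}{\phi(\log(\bw^\Delta/\bw))}$. Since $|x|\le C(\phi(x)+\sqrt{\phi(x)})$ and $w_\eta\ge c$ on the unit ball,
\begin{equation}\label{eq:l1}
\frac1n\sum_{j\in I_0}|\log w_j^\Delta-\log w_j|\le C(D+\sqrt D).
\end{equation}
By \eqref{eq:lambert}, this implies $V_{I_0}(\Delta-\Delta_\eta)\le C(D+\sqrt D+\eta)$. Lemma~\ref{lem:re} now gives, uniformly in $\Delta$,
\begin{equation}\label{eq:re}
\|\Delta-\Delta_\eta\|\le C(D+\sqrt D+\eta)+O_P(1)\,\lambda\|\Delta\|_1+o_P(1).
\end{equation}
By Proposition~\ref{prop:pop}(iii), $C$ stays bounded as $\eta\to0$. Put $\tau_\eta=1-\sqrt{(\rho+K_\eta)/(\rho+K)}\in(0,1]$. Insert \eqref{eq:upper} into \eqref{eq:id}, and absorb the term $o_P(1)\|\Delta\|$ by means of \eqref{eq:re}. W.h.p.\ we obtain, uniformly in $\Delta$,
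\begin{equation}\label{eq:coercive}
F(\Delta)\ge-H(w_\eta)+\tfrac12D+\tfrac12\tau_\eta\lambda\|\Delta\|_1-o_P(1).
\end{equation}
So $F$ is coercive and has a minimizer. From $F(\hD)\le F(0)=0$ and \eqref{eq:re}, we get
\begin{equation}\label{eq:apriori}
\|\hD\|+\lambda\|\hD\|_1=O_P(1).
\end{equation}

\medskip
\emph{Assertion (i).} Let $r_m=dP/dQ$. Then
\[
\lkl(\Delta^*)=-\frac1{n_x}\sum_i\log r_m(X_i)+\log\Big[\frac1n\sum_jr_m(Y_j)\Big].
\]
The variables $r_m(Y_1)$ have mean one and converge in law to $r(Z)$, so they are uniformly integrable. Hence $F(\Delta^*)\to-H(r)$. Since $K\ge K_0$, inequality \eqref{eq:coercive} applies to every $\eta>0$ and yields
\[
D(\bw\|\hat\bw)+\tau_\eta\lambda\|\hD\|_1\le2\{H(w_\eta)-H(r)\}+o_P(1).
\]
If $K_0=\infty$, then $\tau_\eta=1$. Otherwise $\tau_\eta\ge c(K_0-K_\eta)$. In both cases, Proposition~\ref{prop:pop}(iii) and (iv) show that $\{H(w_\eta)-H(r)\}/\tau_\eta\to0$ as $\eta\to0$. Thus $\lambda\|\hD\|_1\to0$. Letting $\eta\to0$ in \eqref{eq:re} then gives $\|\hD-\Delta^*\|\to0$.

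\medskip
\emph{An upper bound on the minimum.} Let $K<\infty$, let $\eta>0$ be arbitrary, and let $\bw$ be the weight vector of $w_\eta$. Work on the event that a minimizer with $\|\hD\|\le R$ exists. By \eqref{eq:kkt}, $d_\lambda(g(\hat\bw))\to0$. So Lemma~\ref{lem:lower} applies to $\hat\bw$, and the $S\times S$ block of $g(\hat\bw)$ tends to zero. This gives
\begin{equation}\label{eq:mom}
\ip{\hat\bw}{\bw}\le\sqrt{K_+K_\eta}+o_P(1),\qquad\frac1n\sum_j\hat w_jf_\eta(Z_j)\to\E[rf_\eta]=H(w_\eta)+\eta K_\eta .
\end{equation}
Now use $F(\hD)\le-H_n(\hat\bw)\le-\ip{\hat\bw}{\log\bw}$, equation \eqref{eq:lambert}, and $\sqrt{K_+K_\eta}\le(K_++K_\eta)/2$. We find
\begin{equation}\label{eq:value}
F(\hD)\le-H(w_\eta)-\tfrac\eta2(K_\eta-K_+)+o_P(1).
\end{equation}

\medskip
\emph{Assertion (ii).} Let $K_\eta=K$. By \eqref{eq:id}, \eqref{eq:apriori} and \eqref{eq:value},
\[
D(\bw\|\hat\bw)+\big\{\hD^\top g(\bw)+\lambda\|\hD\|_1\big\}\le o_P(1).
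\]
The term in braces is at least $-o_P(1)$, by \eqref{eq:apriori} and \eqref{eq:upper} with arbitrarily small $\epsilon$. Hence
\begin{equation}\label{eq:slack}
D(\bw\|\hat\bw)\to0,\qquad\hD^\top g(\bw)+\lambda\|\hD\|_1\to0 .
\end{equation}
Inequality \eqref{eq:l1} holds for this $\eta$ as well, and $\|g(\bw)-\zeta(\bw)\|\to0$. So Lemma~\ref{lem:rot} applies, and $\|\hD_\out\|\to0$.

It remains to identify the $S\times S$ block $\hD_S$ and the number $\hat\eta=\lambda\|\hD\|_1/(\rho+K)$. Fix any vector $b$ and number $b_0$. By Proposition~\ref{prop:pop}(i), the functions $1,t,w_\eta$ are linearly independent on the unit ball. So there is a bounded $h$ supported on that ball with $\E h=0$, $\E[ht]=b$ and $\E[hw_\eta]=b_0$. For small $\epsilon>0$, the function $w_\eta+\epsilon h$ is regular. Let $\bw^\epsilon$ be its weight vector.

We have $w_j^\epsilon-w_j=(\epsilon+o_P(1))h(Z_j)+o_P(1)w_j$, with $o_P(1)$ terms that do not depend on $j$. Also, $\ip{\bw}{\log\hat\bw}=H_n(\bw)-D(\bw\|\hat\bw)=O_P(1)$. Therefore, by \eqref{eq:l1} and \eqref{eq:lambert},
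\begin{align*}
\hD^\top\{g(\bw^\epsilon)-g(\bw)\}&=\ip{\bw^\epsilon-\bw}{\log\hat\bw}\\
&=\epsilon\E[h\log w_\eta]+o_P(1)=\epsilon(\Delta_\eta^\top b-\eta b_0)+o_P(1).
\end{align*}
On the other hand, $\mu(w_\eta+\epsilon h)$ is bounded and has $S\times S$ block $\epsilon b$, and
\[
\Lambda\big(\E(w_\eta+\epsilon h)^2\big)=\lambda\Big\{1+\frac{\epsilon b_0}{\rho+K}+O(\epsilon^2)+o(1)\Big\}.
\]
So \eqref{eq:upper} and \eqref{eq:slack} bound the same quantity from below by $\epsilon(\hD_S^\top b-\hat\eta b_0)-C\epsilon^2\hat\eta-o_P(1)$. Divide by $\epsilon$ and let $\epsilon\to0$ to obtain
\[
(\hD_S-\Delta_\eta)^\top b-(\hat\eta-\eta)b_0\le o_P(1).
\]
Since $b$ and $b_0$ are arbitrary, $\hD_S\to\Delta_\eta$ and $\hat\eta\to\eta$.

\medskip
\emph{Assertion (iii).} Suppose that, along a subsequence, a minimizer of norm at most $R$ exists with probability bounded away from zero. As $f_\eta\le(1+\eta)w_\eta$, the relations \eqref{eq:mom} imply $\eta K_\eta\le(1+\eta)\sqrt{K_+K_\eta}$. Letting $\eta\to\infty$ leaves only the case $K=K_\infty$.

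In that case take $w=(1-\epsilon)w_\eta+\epsilon$ with $\epsilon=(K_\eta-K)/(K_\eta-1)$. Then $\E w^2=1+(1-\epsilon)(K-1)<K$, $H(w)\le H(w_\eta)$, and $\|\mu(w)\|=\epsilon\|\mu(1)\|\le C\epsilon$. By \eqref{eq:id} and \eqref{eq:upper}, $F(\hD)\ge-H(w_\eta)-CR\epsilon-o_P(1)$. Comparison with \eqref{eq:value} gives $\eta/2\le CR/(K_\infty-1)$ for every $\eta$, a contradiction.
\end{proof}

\section{Differential network analysis}\label{sec:net}

We now compare the network $\Delta_\eta$ with the true one. Although the estimator is penalized, its limit is larger than $\Delta^*$ in every direction of change. Different directions can be inflated by different factors, and this creates edges.

\begin{theorem}\label{thm:shape}
Let $\eta>0$. Write $\Delta^*=\sum_{i=1}^s\theta_ib_ib_i^\top$, where $b_1,\dots,b_s$ are orthonormal for the inner product given by $\Sigma_0$.
\begin{enumerate}[itemsep=-.25ex,label=(\roman*)]
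\item We have $\Delta_\eta=\sum_ic_i\theta_ib_ib_i^\top$ with all $c_i>1$.
\item Suppose that $\Delta^*$ is a star, that is, its nonzero entries are $\Delta^*_{1u}=\Delta^*_{u1}$ for $u=2,\dots,s$. Then there are $\bar c>1$ and $\omega>0$ such that
\[
(\Delta_\eta)_{1u}=\bar c\,\Delta^*_{1u},\qquad(\Delta_\eta)_{uu'}=-\omega\,\Delta^*_{1u}\Delta^*_{1u'},\qquad2\le u,u'\le s .
\]
In particular, the graph of $\Delta_\eta$ is complete on $S$, for every $\Sigma_0$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
The variables $z_i=b_i^\top Z$ are independent and standard normal. Changing the sign of one of them preserves $r$. By the uniqueness in Proposition~\ref{prop:pop}, it also preserves $w=w_\eta$. Hence $\Delta_\eta=\sum_i\delta_ib_ib_i^\top$ for some numbers $\delta_i$. Differentiating \eqref{eq:lambert} and integrating by parts, we find
\[
\E[z_i^2w]=1+\E[z_i\partial_iw]=1-\delta_i\E\Big[\frac{z_i^2w}{1+\eta w}\Big].
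\]
Since $w\in\mathcal W$, the left-hand side equals $1/(1+\theta_i)$. Therefore $\delta_i=c_i\theta_i$, where
\begin{equation}\label{eq:ci}
\frac1{c_i}=\frac{\E[z_i^2w/(1+\eta w)]}{\E[z_i^2w]}<1 .
\end{equation}
This proves (i).

For (ii), write $\Delta^*=\beta(xy^\top+yx^\top)$ with $\beta>0$. Here $x$ is a multiple of the first coordinate vector, $y$ is a multiple of the first column of $\Delta^*$, and both have $\Sigma_0$-norm one. We may take $b_1\propto x+y$ and $b_2\propto x-y$. Then $\theta_1>0>\theta_2$, and the other $\theta_i$ vanish. By (i),
\[
\Delta_\eta=\frac{c_1+c_2}2\,\Delta^*-\frac{\beta(c_2-c_1)}2\,(xx^\top+yy^\top).
\]
It thus suffices to show that $c_2>c_1$.

Let $T_i=|\delta_i|z_i^2/2$ and $T=T_2-T_1$. The weight $w$ is a strictly increasing function of $T$. The $T_i$ are independent gamma variables of shape $1/2$. Given $T=a>0$, the ratio $T_1/a$ has density proportional to $\{v(1+v)\}^{-1/2}e^{-\nu av}$ on $v>0$, where $\nu=1/|\delta_1|+1/|\delta_2|$. Its mean is strictly decreasing in $a$. Hence
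\[
\varphi(a)=\frac{\E[T_2\mid T=a]}{\E[T_1\mid T=a]}=1+\frac1{\E[T_1/a\mid T=a]}
\]
is greater than one and strictly increasing for $a>0$. Exchanging the roles of $T_1$ and $T_2$ shows that $\varphi$ is less than one and strictly increasing for $a<0$.

By \eqref{eq:ci}, $1/c_i$ is the mean of $1/(1+\eta w)$ under the law with density proportional to $T_iw$. The likelihood ratio of $T$ between the laws for $i=2$ and $i=1$ is proportional to the strictly increasing function $\varphi$. Since $1/(1+\eta w)$ is strictly decreasing in $T$, we conclude that $1/c_2<1/c_1$.
\end{proof}

Thus, if a hub changes its interactions with several nodes, the estimator in case (ii) also reports a change between each pair of those nodes. These entries have nonzero limits, so thresholding at a level that tends to zero does not remove them.

\section{Discussion}\label{sec:dis}

Raising $\lambda$ until the optimization problem has a solution is not a valid way to tune KLIEP. For every change satisfying (A3), a range of inconsistent estimators lies between nonexistence and consistency. When $K_0=\infty$, the bias tends to zero as $K$ grows, by Proposition~\ref{prop:pop}(iii), but it is present for every finite $K$. Theorem~\ref{thm:main} also provides an observable distinction between cases (i) and (ii): the fitted penalty $\lambda\|\hD\|_1$ vanishes in the first and has a positive limit in the second.

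\citet{banzato} conjecture that the elastic net performs well with a small $\lambda_2$ chosen from the sample sizes and the dimension. In our setting, Corollary~\ref{cor} decides the question of consistency for every sequence $\lambda_2\to0$. The ridge term guarantees existence, but the set of consistent choices of $\lambda$ is the same as without it.

Our results are asymptotic and do not include rates of convergence. They assume a fixed set of changed nodes and $m\ll n$. The latter condition makes the edges between $S$ and $S^c$ negligible in Lemma~\ref{lem:upper}. When $m\gg n$, we expect these edges to impose further quadratic constraints on the weights, and the limit in that regime remains open.

\end{document}
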